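# Nearly Tight Bounds on Counterfeits in Updated, Anonymized Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Syntactic schemes for republishing a changing table add a few counterfeit tuples to each release. A main reason to prefer them to differential privacy has been the hope that their cost need not grow with the number of releases. We show that, in the worst case over update sequences, no scheme can do substantially better than differential privacy. Our setting has independent, uniformly random binary sensitive values, a publisher that does not know future updates, and a cap on the counterfeits in each release. The adversary has no background knowledge of any sensitive value. Over $T$ operations, a publisher needs $\Omega((\log T/\log\log T)^{3/2})$ counterfeits to stop this adversary from guessing a record's value with probability 0.99 on some fixed update sequence. It needs $\Omega(\log^2T/(\log\log T)^4)$ if the adversary chooses the updates and its target adaptively, though never the values. The binary tree mechanisms of differential privacy match both bounds up to powers of $\log\log T$.**

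## I. Introduction

A table that receives insertions and deletions has to be anonymized repeatedly, and an adversary can compare the releases. Xiao and Tao's m-invariance [19] blocks one such comparison by adding counterfeit tuples. He, Barman and Naughton [12] found another, the equivalence attack, and blocked it with a few more counterfeits. They chose a syntactic approach because the noise required by differential privacy grows as releases accumulate.

This leaves a basic question. Suppose we want protection against every attack, and assume only that the adversary knows who is in the table at each time. How many counterfeits are needed?

Consider a hospital ward. Alice stays for a year, while other patients stay for a day. By averaging the published counts before and after her admission, an adversary can estimate her diagnosis. One well-chosen counterfeit, kept for the whole year, hides her. But the publisher does not know on admission which patient will be Alice.

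An adversary who controls admissions and discharges has another option. If each release has at most $C$ counterfeits, it admits $1000C$ random patients, reads the release and discharges them. After $2^{O(C)}$ attempts, some batch visibly consists almost entirely of one diagnosis. This gives a lower bound of order $\log T$ over $T$ operations.

In this paper we determine the true exponents for both kinds of adversary. Table I gives the results for independent, uniform binary values.

| Updates and target | Counterfeits necessary | Counterfeits sufficient |
|---|---|---|
| Fixed, but not told to the publisher | $\Omega((\log T/\log\log T)^{3/2})$ (Theorem 1) | $O(\log^{3/2}T)$ |
| Chosen adaptively | $\Omega(\log^2T/(\log\log T)^4)$ (Theorem 2) | $O(\log^2T)$ |

TABLE I: Counterfeits per release, in the worst case over update sequences

The last column comes from known differentially private mechanisms, which protect a record even from an adversary who knows all the others. So assuming that the adversary knows none of them saves at most a power of $\log\log T$. The lower bounds hold for arbitrary randomized, data-dependent publishers, and the guessing procedures do not use the publisher's algorithm.

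## II. Related Work

Byun et al. [5] studied the republication of growing tables. The schemes in [19] and [12] also handle deletions, and their use of counterfeits is evaluated experimentally. Minimality attacks [17] and de Finetti attacks [14] exploit particular kinds of syntactic release. Our attacks use only the approximate count that a release reveals.

Differentially private counting over time began with the binary tree mechanism [10], [6]. See [13] for the Gaussian version and adaptive streams, and [8] for online lower bounds.

The closest work is by Bairaktari, Dahl and Larsen [1] and by Harrison and Leeman [11]. They establish maximum error $\Omega(\log^{3/2}T)$ under approximate differential privacy and $\Omega(\log^2T)$ under pure differential privacy. Their bounds have no $\log\log T$ loss and also hold offline. However, they rely on an adversary who knows the rest of the data, and they concern insertion-only streams. Proposition 2 shows that fixed sequences of that kind need only constantly many counterfeits in our setting.

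Our Lemma 1 adapts their idea of accumulating local errors along a tree. The new step is to use deletions to measure those errors without knowing any data.

Privacy based on the adversary's uncertainty is formalized in [3], [2]. Reconstruction from approximate counts originates with Dinur and Nissim [9], whose adversary may ask about arbitrary subsets. Ours cannot, because a deleted record never returns. Recent attacks using adaptivity [4] or deletions [7] concern high-dimensional releases, whereas ours see one number per release. Our score update in Section V is the randomized Kaczmarz step [15].

## III. Preliminaries: Publishers and Adversaries

An **update sequence** of length $T$ consists of $T$ operations. Each operation inserts a new record, deletes a present record, or requests a release. On insertion, a record $e$ receives an independent uniform value $x(e)\in\{-1,+1\}$, which never changes. We write $S(U)$ for the sum of the values in a set $U$.

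**Definition 1.** *A **publisher** is a randomized algorithm that sees the operations and values so far and outputs a number $y$ at each release. It has **distortion** $C$ if always $|y-S(A)|\le C$, where $A$ is the current table.*

A release with at most $C$ counterfeit or suppressed tuples has distortion $C$: add up its sensitive column. Conversely, distortion $C$ can be realized with exactly $C'=\lceil C\rceil+1$ counterfeits. Round $y$ to a nearest integer with the parity of $|A|+C'$, choose the counterfeit values to give that total, and publish a single Anatomy bucket [18].

**Definition 2.** *An **adversary** sees the operations and the releases, and nothing else. At some moment it names a present record and guesses its value. In a **fixed attack**, the update sequence, the record and the moment are set in advance but not told to the publisher. In an **adaptive attack**, the adversary chooses them as it goes.*

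The guarantee of [19] is stated for every update history and every record. Resisting adaptive attacks is a probabilistic version of such a guarantee.

If a scheme exceeds its budget with probability at most $\rho$, our attacks lose at most $\rho$ in success probability, as one sees by truncating its output.

The upper bounds are the mechanisms of [10], [6], [13]. We include the short verification.

**Proposition 1.** *Distortion $O(\log^{3/2}T)$ suffices to hold every fixed attack of length $T$ to success probability 0.51. Distortion $O(\log^2T)$ suffices for every adaptive attack.*

*Proof.* Let $\ell=1+\lceil\log_2T\rceil$. For each dyadic time interval, add independent noise to the change in $S(A)$ over that interval. Answer each release by summing at most $\ell$ of these numbers. Flipping one value changes at most $2\ell$ of them, each by at most 2.

With Gaussian noise of standard deviation $1000\sqrt\ell$, a flip changes the output distribution on a fixed sequence by less than 0.002 in total variation. All errors are $O(\ell^{3/2})$ with probability 0.999.

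With Laplace noise of scale $1000\ell$, a flip changes the density of any transcript by a factor of at most $e^{0.004}$. This also holds adaptively, since the transcript and the adversary's coins determine the operations. All errors are $O(\ell^2)$ with probability 0.999.

In both cases any guess succeeds with probability at most 0.501. Truncating the errors adds at most 0.001. ∎

## IV. Measuring the Publisher's Errors

### A. The obstacle

An adversary who knows the data can subtract it and study the remaining noise. Ours cannot, and a publisher can exploit this.

**Proposition 2.** *Fixed attacks can be held to success probability 0.51, for sequences of any length, with (a) distortion $O(1)$ if there are no deletions, and (b) distortion $O(\sqrt n)$ if the table has at most $n$ records and every deletion removes the newest one.*

*Proof.* For (a), publish the sum over completed blocks of $k$ consecutive insertions. The distortion is below $k$, and a guess succeeds with probability at most $1/2+1/(2\sqrt k)$.

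For (b), publish the sum of substitute values $x'(e)$. If the current error has absolute value at most $C-2$, a new record gets an independent uniform substitute. Otherwise it gets its true value. A deletion restores an earlier error, so the distortion is at most $C$.

By Chebyshev's inequality, the second rule applies to a given record with probability $\pi\le 2n/(C-2)^2$. The joint law of $(x,x')$ is symmetric, so
$$\mathbb E\,\big|\mathbb E[x(e)\mid x']\big|=\mathbb E\,\big|\mathbb E[x'(e)\mid x]\big|=\pi .$$
A guess therefore succeeds with probability at most $(1+\pi)/2$. ∎

In (b) the publisher tells the truth whenever its budget runs out, and the releases do not show when this happens. Our attacks use deletions to test how truthful it has been.

### B. Calls and bonuses

Both attacks are recursive. A **call** of height 0 requests a release, inserts a record, and hands that record to its parent. A call of height $j\ge1$ runs a fixed number of calls of height $j-1$, its **children**, grouped into $K$ consecutive **phases**. A call never touches records that were present when it began. The root has height $h$.

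Let $b_v$ be the sum of the table when call $v$ begins. When $v$ ends, the adversary computes an estimate $\hat b_v$, with error $a_v=\hat b_v-b_v$. At height 0 the estimate is the release itself.

For any other call, let $\bar a_v$ be the average error of its children. Let $m_v$ be the average of $|a_k-\bar a_v|$ over its children $k$. When $m_v$ is small, differences between the children's estimates are accurate. When it is large, the adversary can raise its estimate by a *bonus* $g_v$ without exceeding the largest child error. The budget limits the total of these bonuses.

**Lemma 1.** *Suppose the distortion is $C$, and every call $v$ of positive height has a number $g_v$ with*
$$|a_v-\bar a_v-g_v|\le\kappa,\qquad g_v\le m_v/2+\kappa .$$
*If $\bar g_j$ is the average of $g_v$ at height $j$, then $\sum_{j=1}^h\bar g_j\le 2C+3\kappa h$.*

*Proof.* The average of $(a_k-\bar a_v)_+$ is $m_v/2$, so $m_v/2\le\max_k a_k-\bar a_v$. Hence $a_v\le\max_ka_k+2\kappa$, and $a_{\rm root}\le C+2\kappa h$. Averaging the first hypothesis at each height and summing gives $a_{\rm root}\ge-C+\sum_j\bar g_j-\kappa h$. ∎

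We use two standard tools. The **history** consists of all values, coins and releases generated so far. We write $\mathbb E_p$ for expectation given the history before a phase or call $p$.

*Concentration.* Suppose $X_p$ is determined by the end of phase $p$ and $|X_p|\le B$. Azuma's inequality gives
$$\Pr\Big[\Big|\frac1K\sum_{p=1}^K(X_p-\mathbb E_pX_p)\Big|>t\Big]\le2e^{-Kt^2/(8B^2)}.\tag{1}$$

*Reservoirs.* A **reservoir** is offered records one at a time. Using fresh coins, it keeps a uniformly random one (or two) of those offered so far. The others are deleted unless stated otherwise. Whether a record is finally kept is independent of the history at the time it is offered. So if each record carries a number when offered, the expected number on a random kept record equals the expected average of all these numbers.

## V. The Fixed Attack

**Theorem 1.** *There is $c>0$ such that, for all large $T$, every publisher with distortion at most $c(\log T/\log\log T)^{3/2}$ admits a fixed attack of length at most $T$ that succeeds with probability at least 0.99. The table in this attack never has more than $O(\log^9T)$ records.*

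### A. The update sequence

Let $h$ be a large multiple of 10, and set
$$W=h/10,\qquad M=h^8,\qquad K=h^{20}.$$
Assume $C\le c_0h^{3/2}$ for a small constant $c_0$. Each phase of a call proceeds as follows.

1. Run $M$ children and keep the record that each delivers. These records form the **pool**.
2. Choose a uniformly random pool record as the candidate.
3. *Audit.* Request a release $y'$. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$, and delete each pool record with sign $+1$ except the candidate. Request a release $y''$.
4. Delete the other pool records, and offer the candidate to the call's reservoir of size one.

The call delivers the record in its reservoir.

This sequence depends only on the adversary's coins. It has at most $4h^{28h}$ operations, and its table has $O(h^9)$ records. Given the history before a phase, the values $x_1,\dots,x_M$ in its pool are independent and uniform.

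### B. Estimating sums

For $1\le i\le M-W$, define the true and estimated sums of the $i$-th window of a phase:
$$S_i=x_i+\dots+x_{i+W-1},\qquad o_i=\hat b_{i+W}-\hat b_i .$$
The subscripts on $\hat b$ number the children in the phase, so $o_i-S_i=a_{i+W}-a_i$. Let $\tilde o_i$ be $o_i$ clipped to $[-R\sqrt W,R\sqrt W]$, for a constant $R$. For a uniformly random phase at height $j$, put
$$\varepsilon_j=\frac1{MW}\,\mathbb E\sum_i(S_i-\tilde o_i)^2 .$$

**Lemma 2.** *For suitable $R$ and $c_0$ and all large $h$, the adversary can compute estimates with $\sum_{j=1}^h\varepsilon_j\le10^{-4}h$.*

*Proof.* Let $\psi(s)=\sqrt{W+s^2}$ and
$$D(s,o)=\psi(s)-\psi(o)-\psi'(o)(s-o).$$
Since $\psi$ is convex and 1-Lipschitz, $0\le D(s,o)\le2|s-o|$. Let $D_v$ be the sum of $D(S_i,o_i)$ over all phases and windows of $v$, divided by $KM$. Each child's estimate appears in at most two of the $o_i$, so
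$$D_v\le4m_v.\tag{2}$$

Only two terms in $D_v$ are unknown to the adversary. The first, $\psi(S_i)$, has a known expectation $\bar\psi$. The second is linear in the data. For a phase $p$ it is
$$L_p=\frac1M\sum_i\psi'(o_i)S_i=\sum_l\gamma_lx_l ,$$
where the coefficients $\gamma_l$ are known before the audit and satisfy $|\gamma_l|\le W/M$. The adversary estimates it by
$$\hat L_p=2(y'-y'')\sum_l\gamma_l\sigma_l .$$

We have $2(y'-y'')=\sum_l(1+\sigma_l)x_l+\eta$ with $|\eta|\le4C+2$. Averaged over the signs, the first part contributes exactly $L_p$ to $\hat L_p$. However $\eta$ depends on the signs, it follows that
$$|\mathbb E_p(\hat L_p-L_p)|\le(4C+2)\,W/\sqrt M\le1/2 .$$
Now define
$$\hat D_v=\frac1{KM}\sum_{p,i}\big(\bar\psi-\psi(o_i)+\psi'(o_i)o_i\big)-\frac1K\sum_p\hat L_p,\qquad \hat b_v=\operatorname*{avg}_k\hat b_k+\frac{\hat D_v}8 .$$

Apply (1) with $t=1/2$ to the three quantities
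$$\hat L_p-L_p,\qquad\frac1M\sum_i(\psi(S_i)-\bar\psi),\qquad\frac1M\sum_{k=1}^M\sum_{l<k}x_l .$$
Each is $O(h^9)$, and the last two have conditional mean zero. Each application fails with probability $e^{-\Omega(h^2)}$, and there are $e^{O(h\log h)}$ calls. So with probability $1-o(1)$, every call satisfies
$$|\hat D_v-D_v|\le2,\qquad|\operatorname*{avg}_kb_k-b_v|\le2 .$$
The second bound allows for the one record in the reservoir.

On this event, (2) lets us apply Lemma 1 with $g_v=\hat D_v/8$ and $\kappa=2$. The averages of $D_v$ at the $h$ heights therefore sum to at most $16C+50h$.

It remains to pass to squared error. If $|s|\le R\sqrt W$, then clipping $o$ does not increase $D(s,o)$. The lower bound on $\psi''$ in the clipping interval then gives
$$(s-\tilde o)^2\le2(1+R^2)^{3/2}\sqrt W\,D(s,o).$$
Off the good event we use $(s-\tilde o)^2\le4R^2W$ instead.

If $|s|>R\sqrt W$, then $(s-\tilde o)^2\le4s^4/(R^2W)$, and $\mathbb ES_i^4\le3W^2$. Combining the cases,
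$$\frac1h\sum_j\varepsilon_j\le\frac{12}{R^2}+2(1+R^2)^{3/2}\,\frac{16C/h+50}{\sqrt W}+o(1).$$
Choose $R$ large, and then $c_0$ small. ∎

### C. From sums to individuals

*Proof of Theorem 1.* Each record carries a score $\mu$, initially 0. After step 1 of each phase, the adversary updates the scores in the pool:

- It picks a uniform residue modulo $W$. For each window $i$ in that residue class, it adds a common amount to the window's scores so that they sum to $\tilde o_i$. These windows are disjoint.
- It clips all scores to $[-1,1]$.
- It subtracts the pool's average score from every score.

Write $d=x-\mu$, so that $|d|\le3$ between updates. Let $V_j$ be $\mathbb Ed^2$ for the record delivered by a uniformly random call of height $j$. Then $V_0=1$. By the reservoir property, $V_j$ is also the expected average of $d^2$ in a random updated pool at height $j$.

The first step changes a window's sum of $d^2$ by exactly
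$$\frac1W\Big[(S_i-\tilde o_i)^2-\Big(\sum_{l=i}^{i+W-1}d_l\Big)^2\Big].\tag{3}$$
Clipping does not increase $d^2$. After the last step, the average of $d$ equals the pool's average value $\bar x$. That step therefore increases the average of $d^2$ by at most $\bar x^2$, whose expectation is $1/M$.

Since $\mathbb E_p\bar x=0$, the record delivered by any call $k$ satisfies $\mathbb E_kd=0$. Thus the residuals $d_1,\dots,d_M$ entering a pool are martingale differences, and the last square in (3) has expectation $\sum_l\mathbb Ed_l^2$.

Each window is used with probability $1/W$. All but at most $2W$ pool records lie in exactly $W$ windows, and $d^2\le 9$. It follows that
$$V_j\le\Big(1-\frac1W\Big)V_{j-1}+\frac{\varepsilon_j}W+\frac{19}M .$$
By Lemma 2,
$$V_h\le e^{-10}+10^{-3}+19h/M<0.01 .$$

The adversary guesses the sign of $\mu$ for a random record in a random updated pool of the root. A wrong guess requires $d^2\ge1$, so it has probability below 0.01. Fixing the adversary's coins at their best values fixes the sequence, the target and the moment. Finally, take $h=\Theta(\log T/\log\log T)$ with $4h^{28h}\le T$. ∎

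At the moment of the guess, the pool is the entire table apart from at most one record. So the same argument reconstructs 99% of a whole snapshot in expectation.

## VI. The Adaptive Attack

**Theorem 2.** *There is $c>0$ such that, for all large $T$, a single adaptive attack of length at most $T$ succeeds with probability at least 0.99 against every publisher with distortion at most $c\log^2T/(\log\log T)^4$.*

The attack repeatedly compares two groups and keeps the one that seems to have the larger sum. It continues until some group is visibly almost constant.

This selection creates a new difficulty. Retained records no longer have mean zero, and the publisher can influence their mean. It could therefore disguise a change in its error as a change in the data. The adversary can measure the mean on a large sample, but while it holds that sample, the sample's own sum is uncertain.

We resolve this by sampling winners and losers together. The sum of such a sample depends on the mean *before* the selection, while its winners reveal the mean *after* the selection. A chain of samples of decreasing sizes then leads up from a level whose mean is already known accurately.

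### A. The update sequence

Let $h$ be large, $\delta=10^{-3}$ and $H=h^4$. Let $W$ be the largest even integer at most $(\delta h/10)^2$, and assume $C\le W/1000$. In particular, $2h(2C+1)\le H$.

Let $s(j)$ be the largest power of two dividing $j$. At height $j$ we write $s=s(j)$ and use $K=H^{4s+4}$ phases.

Every call delivers a record called its **lead**. A call of height $j\ge1$ also delivers a second record, its **sample**. A sample has an index in $\{1,\dots,j\}$ and may be **marked**.

**A phase at height $j$** consists of five blocks of $W$ children each.

1. The children's samples, if any, are offered to a reservoir of size one.
2. Leads from blocks 1, 3 and 5 are offered to a reservoir of size two.
3. Leads from blocks 2 and 4 are kept, forming pools $P_1$ and $P_2$. At the end of its block, $P_i$ is cut to a uniformly random half $Q_i$.
4. After block 5, let $B_r$ be the average of $\hat b_k$ over block $r$, and let $o=2B_3-B_1-B_5$. The **winner** is $Q_1$ if $o\ge0$, and $Q_2$ otherwise.
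5. There are now three sources: the reservoir of step 2, the winner, and the loser. Draw a random ordered pair of distinct records from each.
6. The phase's lead is the first record of the reservoir's pair with probability 3/5. Otherwise it is the first record of the winner's pair.
7. With probability $1-1/j$, the phase's sample is the one kept in step 1. Otherwise it is a new sample of index $j$, namely the second record from the reservoir, the winner or the loser, with probabilities 3/5, 1/5 and 1/5. In these three cases it is marked with probability 1/2, 1 and 0, respectively.

All other records held by the phase are then deleted.

The adversary also requests releases just before and just after block 4, before halving. Their difference is within $2C+2\le0.005W$ of $S(P_2)$. If its absolute value is at least $0.99W$, the phase raises an **alarm**. In that case at least 99.25% of the values in $P_2$ have the sign of the difference, and the adversary guesses this sign for a random record of $P_2$.

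It therefore suffices to show that an alarm occurs with probability $1-o(1)$. For the analysis, we let the procedure continue after alarms.

**A call at height $j$** offers its phases' leads to one reservoir and their samples to another, each of size one. It delivers their final contents.

For each $i$ with $j-s<i\le j$, the call also collects the phases' samples of index $i$ in a **bin**. Bin $i$ is emptied after every
$$N_i=H^{s+1+j-i}$$
phases. Note that $N_i\le H^{2s}$ and $N_i$ divides $K$. A sample stays in the table as long as it is in a bin or in the reservoir.

Let $n_{i,p}<N_i$ be the number of phases after phase $p$ that run before bin $i$ is next emptied. A marked sample entering bin $i$ from phase $p$ is **selected** with probability $n_{i+1,p}/N_{i+1}$ if $i<j$, and with probability 1 if $i=j$.

To empty a bin, the adversary requests a release $y'$, removes the selected samples, requests a release $y''$, and removes the rest. Let $Y_i$ be the total of $y'-y''$ over all emptyings of bin $i$. The reservoir spares at most one record each time, so
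$$\big|Y_i-S(\text{all selected samples of bin }i)\big|\le(2C+1)K/N_i .\tag{4}$$

### B. Estimating the means

For a call of height 0, let $\beta_0$ be the value of its lead. For a phase $p$ at height $j$, let
$$\beta_j(p)=\tfrac35\,(\text{mean value of the leads in blocks }1,3,5)+\tfrac25\,(\text{mean value of the winner}).$$
For $i<j$, let $\beta_i(p)$ be the average of $\beta_i$ over the children in $p$. For a call $v$, let $\beta_i(v)$ be the average over its phases.

Also put $\Delta_p=S(Q_1)-S(Q_2)$, and let $G_p$ be the winner's sum minus the loser's sum.

**Lemma 3.** *Let $p$ be a phase or call at height $j\ge1$, with lead $z$ and sample $u$ of index $I$. For $1\le i\le j$,*
$$\mathbb E_px(z)=\mathbb E_p\beta_j(p),$$
$$\mathbb E_p\big[x(u)1_{I=i}\big]=\frac{\mathbb E_p\beta_{i-1}(p)}{j},\qquad\mathbb E_p\big[x(u)1_{I=i,\ \rm marked}\big]=\frac{\mathbb E_p\beta_i(p)}{2j}.$$
*For a phase, also $\mathbb E_pG_p=\frac{5W}2\,\mathbb E_p[\beta_j(p)-\beta_{j-1}(p)]$.*

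*Proof.* We use induction on $j$. The statements for a call follow from those for its phases by the reservoir property, so consider a phase.

Steps 6 and 7 give the first identity, and the third for $i=j$. For $i<j$, the two sample identities follow from those of the children, because $(1-1/j)/(j-1)=1/j$.

Let $\alpha$ be defined like $\beta_j(p)$, with $Q_1\cup Q_2$ in place of the winner. Random halving preserves expected means, so $\mathbb E_p\alpha$ is the expected average value of all the children's leads. This equals $\mathbb E_p\beta_{j-1}(p)$. Step 7 now gives the second identity for $i=j$. The last claim follows from $\beta_j(p)-\alpha=2G_p/(5W)$. ∎

The adversary sets $\hat\beta_0=0$. For a call $v$ of height $j$, it sets $\hat\beta_j(v)=2jY_j/K$. For $i<j$, it defines $\hat\beta_i(p)$ and $\hat\beta_i(v)$ by averaging over children. All these numbers are at most $2h+1$ in absolute value.

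By Lemma 3 and (4), the conditional bias of $\hat\beta_j(v)$ is at most $2j(2C+1)/N_j\le H^{-s(j)}$. Averaging preserves this bound. So wherever $\hat\beta_i(p)$ is defined,
$$\big|\mathbb E_p[\hat\beta_i(p)-\beta_i(p)]\big|\le H^{-s(i)}\qquad(i\ge1).\tag{5}$$
For $i=0$ the bias is zero.

Below we apply (1) to $O(h)$ sequences per call, each bounded by $h^4H^{2s}$, with $t=h^{-3}$. Each application fails with probability at most $2e^{-h^2/8}$. Since $\sum_{j\le h}s(j)=O(h\log h)$, the numbers of calls and operations are $e^{O(h\log^2h)}$. All the applications therefore succeed together with probability $1-o(1)$. Call this event $\mathcal G$.

**Lemma 4.** *At the end of each call $v$ of positive height, the adversary can compute numbers $\hat A_v$ and $\hat G_v$ such that, on $\mathcal G$,*
$$\big|\operatorname*{avg}_kb_k-b_v-\hat A_v\big|=O(1),\qquad\big|\operatorname*{avg}_pG_p-\hat G_v\big|\le1 .$$
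*The second is $\hat G_v=\frac{5W}2(\hat\beta_j(v)-\hat\beta_{j-1}(v))$, where $j$ is the height of $v$.*

*Proof.* The difference $b_k-b_v$ is the sum of the records that $v$ holds when child $k$ begins. At most five of these are in reservoirs. We estimate the average contribution of the rest in three parts, and let $\hat A_v$ be the total.

*Pools and their halves.* Within a phase, their average contribution is $\sum_lc_lx(z_l)$. Here $z_l$ is the lead of child $l$ in block 2 or 4, and $c_l\in[0,1]$ is known to the adversary. It substitutes $\hat\beta_{j-1}(l)$ for $x(z_l)$.

The coefficient $c_l$ depends only on the position of $l$ and on later halving coins. So by Lemma 3 and (5), the conditional bias is at most $2W/H$. The average error over phases is at most $2W/H+h^{-3}$.

*The lowest bin, $i=j-s+1$.* Its average contribution is
$$\frac1K\sum_pn_{i,p}\,x(u_p)1_{I_p=i}.$$
The adversary substitutes $\hat\beta_{j-s}(p)/j$ for $x(u_p)1_{I_p=i}$. Since $j/s$ is odd, either $j-s=0$ or $s(j-s)\ge2s$. As $n_{i,p}\le H^{2s}$, Lemma 3 and (5) bound the conditional bias of each term by 1. The error is at most $1+h^{-3}$.

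*Bin $i+1$, for $j-s<i<j$.* The adversary uses $2N_{i+1}Y_i/K$. By Lemma 3 and the selection probabilities,
$$n_{i+1,p}\,x(u_p)1_{I_p=i+1}-2N_{i+1}\,x(u_p)1_{I_p=i,\ \rm selected}$$
has conditional mean zero. By (4), the error is therefore at most $h^{-3}+2(2C+1)/H$. Over fewer than $h$ bins, these errors sum to $O(1)$.

For the second claim, consider
$$\frac{5W}2\Big(2j\,x(u_p)1_{I_p=j,\ \rm marked}-\hat\beta_{j-1}(p)\Big)-G_p .$$
By Lemma 3 and (5), its conditional mean is at most $5W/(2H)$ in absolute value. By (4), its average over phases is within $5W/(2H)$ of $\hat G_v-\operatorname{avg}_pG_p$. The total error is at most $5W/H+h^{-3}\le1$. ∎

### C. Forcing an alarm

**Lemma 5.** *Let $P$ be a set of $W$ records with mean value $\bar x$, and let $Q$ be a uniformly random half of $P$. For every real $r$,*
$$\mathbb E|S(Q)-r|\ge\sqrt W\,(1-\bar x^2)/4 .$$

*Proof.* Generate $Q$ by pairing $P$ at random and keeping a random member of each pair. Let $F\le W/2$ be the number of pairs with unequal values. Then $\mathbb EF\ge W(1-\bar x^2)/4$.

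Given the pairing, $S(Q)-r$ is a constant plus a sum of $F$ independent uniform signs. By symmetry, the constant cannot reduce the expected absolute value. By Khintchine's inequality [16], the sum has expected absolute value at least $\sqrt{F/2}\ge F/\sqrt W$. ∎

*Proof of Theorem 2.* The adversary defines
$$g_v=\frac{\delta\sqrt W-\hat G_v}{40},\qquad\hat b_v=\operatorname*{avg}_k\hat b_k-\hat A_v+g_v .$$
On $\mathcal G$, Lemma 4 gives the first hypothesis of Lemma 1 with $\kappa=O(1)$. We verify the second when there is no alarm.

If a phase raises no alarm, the mean of $P_2$ has absolute value at most 0.995. Apply Lemma 5 to the halving of $P_2$, with $r=S(Q_1)$. It shows that
$$|\Delta_p|+\delta\sqrt W\,1_{\text{alarm in }p}$$
has conditional mean at least $\delta\sqrt W$. We include this sequence in the definition of $\mathcal G$.

Now suppose that $\mathcal G$ holds and that no alarm occurs anywhere. Then every call has $\operatorname{avg}_p|\Delta_p|\ge\delta\sqrt W-1$.

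During a phase, the bins and the call's own reservoirs do not change, and the phase's reservoirs hold at most three records. Hence
$$|o-\Delta_p|\le10\operatorname*{avg}_{k\text{ in }p}|a_k-\bar a_v|+12 .$$
Choosing the winner by the sign of $o$ ensures $G_p\ge|\Delta_p|-2|o-\Delta_p|$. Averaging over phases gives
$$\operatorname*{avg}_pG_p\ge\delta\sqrt W-20m_v-25 .$$
By Lemma 4, $g_v\le m_v/2+1$, which is the second hypothesis.

The averages of $\hat G_v$ at successive heights telescope to $\frac{5W}2\hat\beta_h({\rm root})$. Moreover $|\hat\beta_h({\rm root})|\le2$ on $\mathcal G$. This follows from (4) and one last application of (1), to $2h\,x(u_p)1_{I_p=h,\ \rm marked}$, whose conditional mean lies in $[-1,1]$.

Lemma 1 now yields
$$\delta h\sqrt W\le5W+80C+O(h)\le6W+O(h).$$
The left side is at least $10W$, and $W=\Theta(h^2)$. This is impossible for large $h$. So $\mathcal G$ implies an alarm, and the attack succeeds with probability at least $0.9925-o(1)$.

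The attack uses $e^{O(h\log^2h)}$ operations, so we may take $h=\Theta(\log T/(\log\log T)^2)$. The distortion it defeats is $W/1000=\Theta(h^2)$. ∎

## VII. Conclusions

For independent uniform binary values and an adversary with no knowledge of them, worst-case dynamic anonymization costs $(\log T)^{3/2+o(1)}$ counterfeits per release against fixed attacks. It costs $(\log T)^{2+o(1)}$ against adaptive attacks. These are the exponents of differentially private counting, so no refinement of m-invariance or of the min-cut condition in [12] can improve them while resisting all such attacks.

The results are asymptotic. The constants in our attacks are very large, and we make no claim that they are practical or that typical update sequences are this hard. Two questions remain open: whether the powers of $\log\log T$ reflect a real saving, and which natural classes of update sequences, beyond those in Proposition 2, admit a budget independent of $T$.
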